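# SPARSE SIR: EXACT MINIMAX CONSTANTS AND THE PRICE OF POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

The minimax error of sparse sliced inverse regression (SIR) has been known only up to constant factors. We determine it to first order in the model of Tan, Shi and Yu (2020), where the predictor is normal within each slice and the slice covariances are unknown and may differ. With $H$ equally likely slices, $s$ active predictors out of $p$ and signal strength $\lambda$, the minimax prediction loss is asymptotic to
$$2(1-\lambda)(H-1+\lambda)\,\frac{s\log(p/s)}{n\lambda}.$$
We also find the constants for the general, projection and correlation losses, for unequal slices, and for every degree of heteroscedasticity. We then study computation when $s$ is at most a small power of $p$. If $n\gg s^2\log p$, an adaptive polynomial-time estimator comes arbitrarily close to all four constants. For smaller $n$, a convex estimator loses at most a factor equal to the largest admissible condition number of the covariance matrix. If negatively spiked sparse PCA is hard, this factor cannot be reduced in polynomial time when $n$ is polynomially smaller than $s^2$.

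*MSC2020 subject classifications.* Primary 62H12; secondary 62C20, 68Q17.

*Key words and phrases.* Sliced inverse regression, sparsity, sharp constant, computational barrier.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $\beta'X$, $\beta\in\mathbb R^{p\times d}$, that retain its information about a response. Sliced inverse regression (Li (1991)) looks for them by cutting the range of the response into $H$ slices and comparing the slice means of $X$. The method is inconsistent when $p$ is comparable to the sample size $n$ (Lin, Zhao and Liu (2018)), so in high dimensions one assumes that $\beta$ has at most $s$ nonzero rows. Estimators for this setting include those of Tan et al. (2018), Lin, Zhao and Liu (2019) and Zeng, Mai and Zhang (2024).

Optimality has been studied in two models. Let $\lambda$ be a lower bound on the nonzero SIR eigenvalues. For index models with normal predictors and bounded $d$, Lin et al. (2021) obtained the rate $s\log(ep/s)/(n\lambda)$. Huang, Tian and Lin (2023) extended it to growing $d$ and unknown covariance. Tan, Shi and Yu (2020) assumed instead that $X$ is normal within each slice. They stated the rate $s\log(ep/s)/(n\lambda^2)$, and gave a tractable estimator for $n\lambda^2\gtrsim s^2\log p$.

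These results leave the constants unspecified. Exact constants are available for sparse normal means (Donoho et al. (1992)) and for regression with isotropic design (Su and Candès (2016), Guo et al. (2024)), but we know of no published counterpart for sparse SIR. The constant is informative here. Neither unequal slice covariances nor a limit on computing time will turn out to change the rate, yet each can multiply the error by a large factor.

### 1.1. Loss functions

Let $\Sigma=\operatorname{Cov}(X)$ and $\beta'\Sigma\beta=I_d$. We use the four losses of Tan, Shi and Yu (2020).

(i) *General loss.* $L_G(\hat\beta,\beta)=\|\hat\beta\hat\beta'-\beta\beta'\|_F^2$.

(ii) *Projection loss.* $L_P(\hat\beta,\beta)=\|P_{\hat\beta}-P_\beta\|_F^2$, where $P_A$ is the orthogonal projection onto the column space of $A$.

(iii) *Prediction loss.* $L_X(\hat\beta,\beta)=\min_W\|\Sigma^{1/2}(\hat\beta-\beta W)\|_F^2$, where $W$ ranges over orthogonal $d\times d$ matrices.

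(iv) *Correlation loss.* $L_\rho(\hat\beta,\beta)=1-d^{-1}\operatorname{Tr}\{(\hat\beta'\Sigma\hat\beta)^{-1}\hat\beta'\Sigma\beta\beta'\Sigma\hat\beta\}$.

In (ii) and (iv) the estimator must have rank $d$.

### 1.2. Main contributions

Theorems 1 and 2 give lower and upper bounds that agree to first order under all four losses. They hold whenever $s\to\infty$, $s=o(p)$ and the error tends to zero. In particular they supply the lower bound for the correlation loss, which Tan, Shi and Yu (2020) left open. They show that the order in that model is $1/\lambda$ rather than $1/\lambda^2$ (Remark 1). They also show that, with equally likely slices, heteroscedasticity costs exactly the factor $H-1+\lambda$.

Theorems 3 and 4 locate the statistical and computational trade-off that Tan, Shi and Yu (2020) suggested. Suppose that the eigenvalues of $\Sigma$ lie in $[1/m,m]$ and that $s$ is a small power of $p$. The best polynomial-time error is the minimax error when $n\gg s^2\log p$. It is $m^2$ times the minimax error when $n$ is polynomially smaller than $s^2$. Only the lower bound in this last statement relies on a hardness hypothesis. Neither $\Sigma$ nor $\Sigma^{-1}$ is assumed known or sparse.

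Several tools are borrowed. The regression form of SIR is that of Chen and Li (1998), and the three-way sample split follows Gao, Ma and Zhou (2017) and Tan, Shi and Yu (2020). Theorem 2 uses progressive mixtures (Catoni (2004), Juditsky, Rigollet and Tsybakov (2008)) and the splitting of a Gaussian observation into independent copies (Nemirovski (2000)). Screening variables and then cleaning the connected components of a graph is an idea of Ji and Jin (2012). Reductions from negatively spiked PCA to ill-conditioned sparse regression are due to Kelner et al. (2024) and Buhai, Ding and Tiegel (2024).

### 1.3. Organization of the paper

Section 2 writes SIR as a regression problem. Section 3 defines the parameter space and states the lower bound. Section 4 gives an estimator that attains it. Section 5 treats polynomial-time estimation, and Section 6 discusses what remains open. All proofs are in the Appendix.

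### 1.4. Notation

For a matrix $U$, $U_j$ is its $j$th row and $\operatorname{supp}U$ is the set of its nonzero rows. For an index set $\mathcal I$, $U_{\mathcal I}$ is $U$ with the rows outside $\mathcal I$ set to zero, and $1_{\mathcal I}$ is the indicator vector. The $j$th coordinate vector is $e_j$. We write $\langle U,V\rangle=\operatorname{Tr}(U'V)$ and
$$\|U\|_\Sigma^2=\langle U,\Sigma U\rangle,\qquad \|U\|_{2,1}=\sum_j\|U_j\|,\qquad \|U\|_\star=\|U\|_F+s^{-1/2}\|U\|_{2,1}.$$

Positive constants $c,C$ depend only on the fixed parameters of Section 3.1. Terms $O(\cdot)$, $o(\cdot)$, $O_P(\cdot)$ and $o_P(\cdot)$ may also depend on a fixed tuning constant $\epsilon$. For matrices they refer to the operator norm. "With high probability" (w.h.p.) means with probability tending to one. Upper bounds are proved along an arbitrary sequence of laws in the parameter space, so they are uniform.

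## 2. A general formulation of sparse SIR

### 2.1. SIR revisited

Let $Y\in\{1,\dots,H\}$ be the sliced response. Put $\pi_h=\mathbb P(Y=h)$, $\mu_h=\mathbb E(X\mid Y=h)$ and $\mu=\mathbb EX$. Suppose that $M=\operatorname{Cov}\{\mathbb E(X\mid Y)\}$ has rank $d$. The SIR directions solve
$$M\beta=\Sigma\beta\Lambda,\qquad \beta'\Sigma\beta=I_d,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),$$
with $\lambda_1\ge\dots\ge\lambda_d>0$. Let $Z=\beta'(X-\mu)$ and $z_h=\mathbb E(Z\mid Y=h)$. The matrices $M$ and $\Sigma\beta$ have the same column space, so
$$\mu_h-\mu=\Sigma\beta z_h,\qquad \sum_h\pi_hz_hz_h'=\Lambda,\qquad \sum_h\pi_h\operatorname{Cov}(Z\mid Y=h)=I_d-\Lambda. \tag{1}$$

The remainder $X^\perp=X-\mu-\Sigma\beta Z$ has mean zero in every slice. Put
$$\Psi_h=\operatorname{Cov}(X^\perp\mid Y=h),\qquad \Psi=\sum_h\pi_h\Psi_h=\Sigma-\Sigma\beta\beta'\Sigma .$$

### 2.2. Sparse SIR as a regression

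Let $\Theta=\Sigma^{-1}\operatorname{Cov}(X,e_Y)\in\mathbb R^{p\times H}$ be the coefficient matrix for regressing the slice indicators on $X$. Its $h$th column is $\pi_h\beta z_h$, so $\operatorname{supp}\Theta=\operatorname{supp}\beta$.

Let $\Pi=\operatorname{diag}(\pi_h)$, and let $F\in\mathbb R^{H\times d}$ have rows $\sqrt{\pi_h}\,z_h'\Lambda^{-1/2}$. Then $F'F=I_d$ and
$$\Theta\Pi^{-1/2}=\beta\Lambda^{1/2}F',\qquad \Theta T^*=\beta,\quad\text{where } T^*=\Pi^{-1/2}F\Lambda^{-1/2}. \tag{2}$$
Thus $\beta$ is the coefficient matrix for regressing the score $(T^*)'e_Y=\Lambda^{-1}z_Y$ on $X$. The residual is $\zeta=\Lambda^{-1}z_Y-Z$, and we write $V_h=\mathbb E(\zeta\zeta'\mid Y=h)$. The residual is uncorrelated with $X$, but it is not independent of $X$.

## 3. Minimax lower bound of sparse SIR

### 3.1. Parameter space

Fix integers $1\le d<H$ and constants $\kappa>1$, $m>1$, $c_0\in(0,1)$, $\pi_0\in(0,1/H]$ and $b\in[0,1]$. The parameters $p,s,\lambda$ may depend on $n$, with $0<\kappa\lambda\le1-c_0$. We observe $n$ independent copies of $(X,Y)$.

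Let $\mathcal P_b$ be the set of laws for which $X\mid Y=h\sim N_p(\mu_h,\Sigma_h)$ with $\Sigma_h$ positive definite, $M$ has rank $d$, and:

1. $|\operatorname{supp}\beta|\le s$;
2. the eigenvalues of $\Sigma$ lie in $[1/m,m]$;
3. $\lambda\le\lambda_d\le\lambda_1\le\kappa\lambda$;
4. $\pi_h\ge\pi_0$ for all $h$;
5. $\Psi_h\succeq b\Psi$ for all $h$.

Condition 5 is empty when $b=0$. Hence $\mathcal P_0$ is the space of Tan, Shi and Yu (2020) with condition 4 added. Remark 2 shows that some such condition is necessary.

At the other end, $\mathcal P_1$ contains every law in $\mathcal P_0$ for which $Y$ and $X$ are independent given $\beta'X$. For such a law, $X$ given $(Z,Y)$ is normal with an affine mean and a constant covariance, neither depending on $Y$. So $X^\perp$ is independent of $Y$.

Write $\ell=s\log(p/s)$. Throughout, we assume that as $n\to\infty$,
$$s\to\infty,\qquad p/s\to\infty,\qquad \ell/(n\lambda)\to0. \tag{3}$$
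Define
$$\sigma^2(x)=\frac{1-x}{x}\Big\{b+(1-b)\Big(\frac1{\pi_0}-1+x\Big)\Big\},\qquad r=\frac{2\sigma^2(\lambda)\,\ell}{n}. \tag{4}$$
The function $\sigma^2$ is decreasing, and $r\asymp\ell/(n\lambda)$. To each loss $L$ we attach a constant $c_L$:

| $L$ | $L_G$ | $L_P$ | $L_X$ | $L_\rho$ |
|---|---|---|---|---|
| $c_L$ | $2m^2$ | $2m^2$ | $1$ | $1/d$ |

The next inequality identifies $\sigma^2$ as the noise level of the regression in Section 2.2.

**Proposition 1.** *For every law in $\mathcal P_b$ and every $U\in\mathbb R^{p\times d}$,*
$$\sum_h\pi_h\operatorname{Tr}(U'\Psi_hUV_h)\le\sigma^2(\lambda_d)\|U\|_\Sigma^2 .$$

### 3.2. Minimax lower bound

**Theorem 1 (Lower bound).** *Assume (3). For each of the four losses and every $\delta>0$,*
$$\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P_b}\mathbb P\{L(\hat\beta,\beta)\ge(1-\delta)c_Lr\}\to1 .$$
*For $b=1$ this remains true if the supremum is restricted to laws with $\Sigma_1=\dots=\Sigma_H$.*

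**Remark 1.** Theorem 1 of Tan, Shi and Yu (2020) has $\lambda^2$ in the denominator. The last display of its proof bounds $2\lambda^3+\lambda$ above by $2\sqrt2\lambda^2$, but the arithmetic–geometric mean inequality goes the other way. Theorem 2 below shows that, under condition 4, a lower bound of order $\ell/(n\lambda^2)$ fails as $\lambda\to0$.

**Remark 2.** Without condition 4 there may be no uniformly consistent estimator. Take $H=2$, $\lambda\le1-1/m$, $\Sigma_1=\Sigma_2=I_p$ and $\pi_1=n^{-2}$. Let $\mu_2=0$ and $\mu_1=xe_j$, where $\pi_1\pi_2x^2=\lambda/(1-\lambda)$. Conditions 1–3 hold, with $\beta$ proportional to $e_j$. But the first slice is empty w.h.p., and the data then carry no information about $j$.

## 4. Aggregated sparse SIR estimator

### 4.1. A three-step scheme

All our estimators share the following scheme. Fix a small $\epsilon>0$. Split the sample into parts $S_1,S_2,S_3$ of sizes $n_1=n_3=\lceil\epsilon n\rceil$ and $n_2=n-2n_1$. On $S_k$, let $\hat\Sigma_k$ be the sample covariance of $X$ and $\hat K_k$ the sample covariance of $X$ with $e_Y$, both with divisor $n_k$. If a step is undefined, return a fixed matrix of rank $d$. The proofs show that this has vanishing probability.

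*Step 1 (Pilot).* Let $\rho_1=2C_1\{\log(p/s_0)/n_1\}^{1/2}$, where $C_1$ is the constant of Lemma 2. We take $s_0=s$ in this section and $s_0=1$ in Section 5. Compute the group Lasso (Yuan and Lin (2006))
$$\tilde\Theta\in\operatorname*{argmin}_{A\in\mathbb R^{p\times H}}\ \tfrac12\langle A,\hat\Sigma_1A\rangle-\langle A,\hat K_1\rangle+\rho_1\|A\|_{2,1}.$$
Obtain $\hat\Theta$ by setting to zero the rows of norm at most $\rho_1/\epsilon$. Let $\hat\Pi$ be the diagonal matrix of slice frequencies in $S_1$. Let $\hat F$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_d)$ contain the $d$ leading eigenvectors and eigenvalues of $\hat\Pi^{-1/2}\hat\Theta'\hat\Sigma_1\hat\Theta\hat\Pi^{-1/2}$. Put
$$T=\hat\Pi^{-1/2}\hat F\hat\Lambda^{-1/2},\qquad B_0=\hat\Theta T,\qquad \nu^2=(1+\epsilon)\sigma^2(\hat\lambda_d)/n_2 .$$

*Step 2 (Correction).* For $i\in S_2$, let $\hat\zeta_i$ be $T'e_{Y_i}-B_0'X_i$ minus its average over $S_2$. Put
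$$G=\frac1{n_2}\sum_{i\in S_2}X_i\hat\zeta_i'=\hat K_2T-\hat\Sigma_2B_0,\qquad \hat V_h=\frac1{n_2}\sum_{i\in S_2:\,Y_i=h}\hat\zeta_i\hat\zeta_i' .$$
Compute a correction $\hat\Delta$ from $S_1$ and $S_2$ by one of the rules below, and set $\hat B=B_0+\hat\Delta$.

*Step 3 (Normalization).* Return $\hat\beta=\hat B(\hat B'\hat\Sigma_3\hat B)^{-1/2}$.

The target of Step 2 is $\Delta=B-B_0$, where $B=\Theta T$. The columns of $B$ lie in the span of $\beta$, whatever the error in $T$. Let $\mathcal A=\operatorname{supp}\beta\cup\operatorname{supp}B_0$. Let $\mathcal G$ be the $\sigma$-field generated by $S_1$ and $(Y_i,B_0'X_i)_{i\in S_2}$. The next result shows that, given $\mathcal G$, Step 2 is a Gaussian problem.

**Proposition 2.** *Assume (3) and let $\epsilon$ be sufficiently small. Suppose that $s_0=s$, or that $s_0=1$ and $s\le\sqrt p$.*

(a) *W.h.p., $|\mathcal A|\le(1+C\epsilon)s$, $\|\Delta\|_F\le C\epsilon^{-3/2}\sqrt r$ and $cr\le2\nu^2\ell\le(1+C\epsilon)r$.*

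(b) *We have $G=\Sigma\Delta+R+N$. Here $R$ is $\mathcal G$-measurable with $\|R\|_F=O_P(\nu)$, and $N$ is centered Gaussian given $\mathcal G$. W.h.p.,*
$$\operatorname{Var}(\langle N,U\rangle\mid\mathcal G)\le\nu^2\|U\|_\Sigma^2\quad\text{for all }U .$$

(c) *If $\|\hat\Delta-\Delta\|_\Sigma^2\le xr$ w.h.p. for a constant $x$, then $L(\hat\beta,\beta)\le\{x+o_P(1)\}c_Lr$ for all four losses.*

### 4.2. Aggregation and upper error bound

We first turn $G$ into $J=\lfloor\pi_0n_2/(2d)\rfloor$ independent observations. The covariance of $N$ is unknown, but the data contain independent copies of $N$.

Let $\mathbf X_h$ be the matrix whose rows are the $X_i'$ with $i\in S_2$ and $Y_i=h$. Choose $\mathcal G$-measurable matrices $O_{h1},\dots,O_{hJ}$, each with $d$ columns. We require their $Jd$ columns to be orthonormal, and orthogonal to the vector of ones and to the columns of $\mathbf X_hB_0$. This is possible w.h.p. Define
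$$N^{(k)}=n_2^{-1/2}\sum_h\mathbf X_h'O_{hk}\hat V_h^{1/2},\qquad G^{(k)}=G+\sqrt J\Big(N^{(k)}-\frac1J\sum_{l=1}^JN^{(l)}\Big).$$

Next we choose a finite set of candidates. Let $\hat r=2\nu^2\ell$ and $\omega=\min\{\log(p/s),n/\ell\}^{1/8}$. For each set $\mathcal I$ of $s$ rows, take a maximal $(\sqrt{\hat r}/\omega)$-separated subset, in Frobenius norm, of
$$\{A-B_0:\ \operatorname{supp}A\subseteq\mathcal I,\ \|A-B_0\|_F\le\omega\sqrt{\hat r}\}.$$
Let $\mathcal D$ be the union of these subsets.

Put $\eta=1/(J\nu^2)$ and $\phi_k(\theta)=\langle G^{(k)},\theta\rangle-\frac12\langle\theta,\hat\Sigma_1\theta\rangle$. Define probability weights on $\mathcal D$, and the correction, by
$$w_k(\theta)\propto\exp\Big\{\eta\sum_{l<k}\phi_l(\theta)\Big\},\qquad \hat\theta_k=\sum_{\theta\in\mathcal D}w_k(\theta)\theta,\qquad \hat\Delta=\frac1J\sum_{k=1}^J\hat\theta_k .$$
Call the resulting estimator $\hat\beta_{\rm agg}$. It uses $s$ but not $\lambda$.

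**Theorem 2 (Upper bound for $\hat\beta_{\rm agg}$).** *Assume (3). For every $\delta>0$ there is $\epsilon>0$ such that, for all four losses,*
$$\sup_{\mathbb P\in\mathcal P_b}\mathbb P\{L(\hat\beta_{\rm agg},\beta)>(1+\delta)c_Lr\}\to0 .$$

By Theorems 1 and 2, the minimax error is $c_Lr$ to first order. The formula in the abstract is the case $L=L_X$, $b=0$ and $\pi_0=1/H$. For example, with ten equally likely slices and $\lambda=1/2$, the minimax error is $9.5$ times its value under a common slice covariance.

## 5. Polynomial-time sparse SIR estimators

### 5.1. Adaptive estimation with exact constants

The set $\mathcal D$ is too large to enumerate. We now give two tractable rules for Step 2. They use the fixed constants of the parameter space, but neither $s$ nor $\lambda$. As usual, we treat convex programs as solved exactly. Put $t=\nu\sqrt{2\log p}$.

The convex estimator $\hat\beta_{\rm cvx}$ takes $\rho_2=(1+3\epsilon)\sqrt m\,t$ and
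$$\hat B\in\operatorname*{argmin}_{A\in\mathbb R^{p\times d}}\ \tfrac12\langle A,\hat\Sigma_2A\rangle-\langle A,\hat K_2T\rangle+\rho_2\|A\|_{2,1}. \tag{5}$$

The screened estimator $\hat\beta_{\rm scr}$ takes $\alpha=\epsilon^6$, $k_*=\lceil1/\epsilon\rceil$ and $\rho_3=2C_1(\log p/n_1)^{1/2}+p^{-2\alpha}$. It proceeds as follows.

*Step (A1).* Obtain $\tilde\Sigma$ from $\hat\Sigma_1$ by setting to zero the entries of modulus at most $\rho_3$. Form the graph on $\{1,\dots,p\}$ in which $i\ne j$ are adjacent if $\tilde\Sigma_{ij}\ne0$.

*Step (A2).* Let $\operatorname{soft}$ replace each row $x$ of a matrix by $(1-\epsilon^2t/\|x\|)_+x$. Starting from $\theta^0=0$, iterate
$$\theta^{k+1}=\operatorname{soft}\{\theta^k+m^{-1}(G-\tilde\Sigma\theta^k)\}, \tag{6}$$
and put $\theta=\theta^{k_*}$.

*Step (A3).* Split the subgraph induced by $\{j:\|\theta_j\|>\epsilon t\}$ into connected components. Keep a component $\mathcal C$ if $|\mathcal C|\le\epsilon/(m\rho_3)$ and
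$$\langle G,\theta_{\mathcal C}\rangle>(1+3\epsilon)\,t\,\{|\mathcal C|\,\langle\theta_{\mathcal C},\hat\Sigma_1\theta_{\mathcal C}\rangle\}^{1/2}. \tag{7}$$
Let $\hat\Delta$ be the sum of $\theta_{\mathcal C}$ over the components kept.

The threshold in (6) is far below the level needed to suppress the noise, so many irrelevant rows survive it. The proof shows that almost all of them are disconnected from the signal, and that (7) removes them.

**Theorem 3 (Upper bounds for $\hat\beta_{\rm cvx}$ and $\hat\beta_{\rm scr}$).** *For every $\delta>0$ there is $\epsilon>0$ such that the following holds for all four losses. Assume (3) and $s\le p^\alpha$, where $\alpha=\epsilon^6$.*

(a) $\sup_{\mathbb P\in\mathcal P_b}\mathbb P\{L(\hat\beta_{\rm cvx},\beta)>(1+\delta)m^2c_Lr\}\to0$.

(b) *If in addition $s^2\log p=o(n)$, then* $\sup_{\mathbb P\in\mathcal P_b}\mathbb P\{L(\hat\beta_{\rm scr},\beta)>(1+\delta)c_Lr\}\to0$.

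### 5.2. Computational lower bound

In this section algorithms operate on real numbers, may draw normal and uniform variables, and are given the deterministic parameters of the problem.

**Hypothesis 1.** Fix $\vartheta\in(0,1)$ and $\alpha'>0$. Let $k\to\infty$ along any sequence, and let $n'\le k^{2-\alpha'}$. One observes $n'$ vectors in dimension $k^3$. Under the null they are independent $N(0,I)$. Under the alternative, a set $\mathcal I$ of size $k$ is drawn uniformly, and the vectors are independent $N(0,I-\vartheta uu')$ with $u=1_{\mathcal I}/\sqrt k$. The hypothesis is that every polynomial-time test whose size tends to zero has power tending to zero.

Hardness of negatively spiked sparse PCA has been studied by Brennan and Bresler (2020), Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). Our version has a nonnegative spike and excludes any nonvanishing power, so it is stronger than the usual conjecture for a spike with random signs.

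**Remark 3.** Hypothesis 1 is unproved, but it has the same kind of low-degree support as the signed version. By Bandeira, Kunisky and Wein (2020), the squared norm of the degree-$D$ likelihood ratio is
$$\sum_{0\le j\le D/2}q_j\vartheta^{2j}\,\mathbb E(u'\tilde u)^{2j}.$$
Here $\tilde u$ is an independent copy of $u$, and $q_j\le(n')^j$ is the $j$th Taylor coefficient of $(1-x)^{-n'/2}$. The $i$th factorial moment of the overlap $ku'\tilde u$ is at most $k^{-i}$, so $\mathbb E(ku'\tilde u)^{2j}\le(2j)^{2j}/k$ for $j\ge1$. The squared norm is therefore at most $1+1/k$ whenever $n'D^2\le k^2/2$.

**Theorem 4 (Computational lower bound).** *Assume Hypothesis 1. For every $\delta>0$ there is $\alpha>0$ with the following property. Suppose that (3) holds, and that $p^{\alpha'}\le s\le p^\alpha$ and $n\le s^{2-\alpha'}$ for some fixed $\alpha'>0$. Then, for each of the four losses and every polynomial-time estimator,*
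$$\sup_{\mathbb P\in\mathcal P_b}\mathbb P\{L(\hat\beta,\beta)\ge(1-\delta)m^2c_Lr\}\to1 .$$

This matches Theorem 3(a), including the constant. Both theorems apply, for example, when $\lambda$ is fixed, $n\asymp s^{3/2}$ and $p$ is a large fixed power of $s$.

## 6. Discussion

We have found the first-order minimax error of sparse SIR. For very sparse directions we have also found, conditionally on Hypothesis 1, the factor by which polynomial time increases it. Like those of Tan, Shi and Yu (2020), our upper bounds hold in probability and keep $H$ and $d$ fixed. The estimators were designed for the proofs, and we make no claim about their performance in small samples.

The exponent $\alpha$ in Theorems 3 and 4 shrinks with $\delta$. For a general fixed exponent $\log s/\log p$, the best polynomial-time constant remains open. So does its behavior when $n=s^{2+o(1)}$ and $n=O(s^2\log p)$.

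## APPENDIX: PROOFS

### A.1. Proof of Proposition 1

We have
$$V_h=(\Lambda^{-1}-I)z_hz_h'(\Lambda^{-1}-I)+\operatorname{Cov}(Z\mid Y=h).$$
For $x\in\mathbb R^d$, $\pi_hx'z_h=\operatorname{Cov}(x'z_Y,1\{Y=h\})$. The Cauchy–Schwarz inequality therefore gives $z_hz_h'\preceq(\pi_h^{-1}-1)\Lambda$. By (1), also $\operatorname{Cov}(Z\mid Y=h)\preceq(I-\Lambda)/\pi_h$. Using (1) once more, we obtain
$$\sum_h\pi_hV_h=\Lambda^{-1}-I,\qquad V_h\preceq(\Lambda^{-1}-I)\{(\pi_0^{-1}-1)I+\Lambda\}.$$
Both right sides are diagonal, and the largest entry of each is the one involving $\lambda_d$.

Write $\Psi_h=b\Psi+(\Psi_h-b\Psi)$. Apply the identity to the first term and the inequality to the second, which is positive semidefinite. Since $\sum_h\pi_h(\Psi_h-b\Psi)=(1-b)\Psi$ and $\Psi\preceq\Sigma$, the result follows. ∎

### A.2. Proof of Theorem 1

We construct a family of laws that also serves for Theorem 4. In this subsection and in Section A.6, $Z$ and $\zeta$ denote the variables defined below.

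Fix $\epsilon\in(0,1/2)$ and $m_1\in(1,m)$. Let $\pi_1=\pi_0$, and give the other slices equal probabilities. Choose scores $f(Y)\in\mathbb R^d$ with mean zero and identity covariance, whose first coordinate is
$$f_1(Y)=\frac{1\{Y=1\}-\pi_0}{\sqrt{\pi_0(1-\pi_0)}}.$$
This is possible because $d<H$.

If $b<1$, let $a_h^0=\epsilon+(1-\epsilon)1\{h=1\}/\pi_0$. If $b=1$, let $a_h^0=1$. Put $a_h=b+(1-b)a_h^0$, so that $\mathbb Ea_Y^0=\mathbb Ea_Y=1$. Define
$$Z\mid Y\sim N_d\big(\sqrt\lambda f(Y),(1-\lambda)a_Y^0I_d\big),\qquad \zeta=\lambda^{-1/2}f_1(Y)-Z_1,$$
$$\varsigma^2=\mathbb E(a_Y\zeta^2),\qquad g=a_Y\zeta/\varsigma^2 .$$
Then $\operatorname{Cov}Z=I_d$, $\operatorname{Cov}(Z,\zeta)=0$, $\mathbb E\zeta^2=(1-\lambda)/\lambda$ and $\operatorname{Cov}(g,\zeta)=1$. Moreover,
$$\mathbb E(\zeta^2\mid Y=1)=\frac{(1-\lambda)^2(1-\pi_0)}{\lambda\pi_0}+(1-\lambda)a_1^0 .$$
For $b<1$ we have $\pi_0a_1^0\ge1-\epsilon$ and $\varsigma^2\ge b\,\mathbb E\zeta^2+(1-b)\pi_0a_1^0\,\mathbb E(\zeta^2\mid Y=1)$. For $b=1$ we have $\varsigma^2=\mathbb E\zeta^2$. In both cases,
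$$(1-\epsilon)^2\sigma^2(\lambda)\le\varsigma^2\le C/\lambda,\qquad \mathbb Eg^2\le C. \tag{8}$$

Let $k=s-d$ and $u=1_{\mathcal I}/\sqrt k\in\mathbb R^{p-d}$, where $|\mathcal I|=k$. Let $\Gamma$ be a covariance matrix with eigenvalues in $[1/m_1,m_1]$ and $\Gamma u=u/m_1$. For a positive sequence $\psi\to0$, put $\gamma=\psi u/m_1$ and
$$X=\begin{pmatrix}wZ\\X_{(2)}\end{pmatrix},\qquad X_{(2)}=g\gamma+\sqrt{a_Y}\,\xi, \tag{9}$$
where $\xi\sim N(0,\Gamma)$ is independent of $(Y,Z)$. We take $w^2=m_1$ when the loss is $L_P$, and $w^2=1/m_1$ otherwise.

**Lemma 1.** *For large $n$, the law (9) belongs to $\mathcal P_b$, and its slice covariances are equal if $b=1$. Given an estimator $\hat\beta$, let $\hat P$ be the projection onto the column space of its last $p-d$ rows. If $\|\hat Pu\|=o_P(1)$, then*
$$L(\hat\beta,\beta)\ge\{1-o_P(1)\}(m_1/m)^2c_L\,\psi^2/m_1 .$$

*Proof.* Within each slice, $g$ is affine in $Z_1$, so $X$ is nondegenerate normal. Also,
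$$\Sigma=\operatorname{diag}(w^2I_d,\Gamma)+o(1),\qquad \Sigma_h=\operatorname{diag}\{w^2(1-\lambda)a_h^0I_d,\ a_h\Gamma\}+o(1). \tag{10}$$
This gives condition 2. Condition 4 holds by construction.

The mean $\mathbb E(g\mid Y)$ depends only on $1\{Y=1\}$, so it is affine in $f_1(Y)$. Hence $\mathbb E(X\mid Y)$ is affine in $f(Y)$, and $M=\operatorname{Cov}(X,f)\operatorname{Cov}(X,f)'$. For $j\ge2$, both $Z_j$ and $f_j(Y)$ are uncorrelated with $Z_1$ and $X_{(2)}$. The best linear predictor of $\lambda^{-1/2}f_j(Y)$ from $X$ is therefore $Z_j$.

For $j=1$, let $\tilde g$ be the residual from the affine regression of $g$ on $Z_1$. The corresponding residual of $X_{(2)}$ is $\tilde X=\tilde g\gamma+\sqrt{a_Y}\xi$. It is uncorrelated with $Z$, and
$$\operatorname{Cov}\tilde X=\Gamma+\operatorname{Var}(\tilde g)\gamma\gamma',\qquad \operatorname{Cov}(\tilde X,\lambda^{-1/2}f_1)=\gamma\operatorname{Cov}(g,\zeta)=\gamma .$$
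The best linear predictor of $\lambda^{-1/2}f_1(Y)$ is thus $Z_1+v'\tilde X$, where
$$v=\frac{\Gamma^{-1}\gamma}{1+\operatorname{Var}(\tilde g)\gamma'\Gamma^{-1}\gamma}=\{1+o(1)\}\psi u .$$

These $d$ predictors are uncorrelated. Their normalized coefficient vectors are therefore the SIR directions, and the SIR eigenvalues are $\lambda$ times their variances. So $\lambda\le\lambda_1=\lambda\{1+O(\psi^2)\}$, and $\lambda_j=\lambda$ for $j\ge2$. The top block of $\beta$ is $w^{-1}I_d+o(1)$, and its bottom block is $\psi ue_1'$ times a scalar tending to one. Conditions 1 and 3 follow.

Condition 5 says that $x'\Sigma_hx\ge b\,x'\Sigma x$ whenever $\beta'\Sigma x=0$. For such a unit vector $x$, the first $d$ coordinates are $o(1)$. If $b<1$, the condition follows from (10) and $\min_ha_h>b$. If $b=1$, all the $\Sigma_h$ equal $\Sigma-M$, and $Mx=0$.

We turn to the losses. Let $P=P_{\hat\beta}$ and $D=\|(I-P)\beta\|_F^2=\min_A\|\beta-\hat\beta A\|_F^2$. Keeping only the bottom block of the first column gives
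$$D\ge\{1-o(1)\}\psi^2(1-\|\hat Pu\|^2)=\{1-o_P(1)\}\psi^2 .$$
The quantity $\min_A\|\beta-\hat\beta A\|_\Sigma^2$ is at most $L_X$ and equals $dL_\rho$. By (10), it is at least $\{1-o(1)\}D/m_1$. This settles $L_X$ and $L_\rho$.

Since $\beta'\beta=w^{-2}I_d+o(1)$, the choice $w^2=m_1$ gives
$$L_P=2\|(I-P)\beta(\beta'\beta)^{-1/2}\|_F^2=\{2m_1+o(1)\}D .$$

For $L_G$, the choice $w^2=1/m_1$ gives $D_1:=\|(I-P)\beta\beta'\|_F^2=\{m_1+o(1)\}D$. Split $\hat\beta\hat\beta'-\beta\beta'$ into four blocks using $P$ and $I-P$, and discard the $(P,P)$ block. This yields
$$L_G\ge2D_1-\|(I-P)\beta\beta'(I-P)\|_F^2\ge\max(D_1,\ 2D_1-D^2).$$
Use the first bound if $D>3\psi^2$ and the second otherwise. In either case $L_G\ge\{2m_1-o_P(1)\}\psi^2$. ∎

*Proof of Theorem 1.* Take $\Gamma=I/m_1$ and
$$\psi^2=2(1-\epsilon)m_1\varsigma^2k\log(p/s)/n,$$
which tends to zero by (3) and (8). Form $k$ disjoint blocks of $q=\lfloor(p-d)/k\rfloor$ coordinates. Let $\mathcal I$ contain one uniformly chosen coordinate from each block, independently across blocks.

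The law of $(Y_i,Z_i)_{i\le n}$ does not depend on $\mathcal I$. The variable $\varsigma^2g^2/a_Y$ has mean one and bounded variance, so
$$\Upsilon:=\sum_{i=1}^ng_i^2/a_{Y_i}=\{1+o_P(1)\}\,n/\varsigma^2. \tag{11}$$
Given $(Y_i,Z_i)_{i\le n}$, a sufficient statistic for $\mathcal I$ is
$$y=(m_1/\Upsilon)^{1/2}\sum_ig_iX_{(2),i}/a_{Y_i}\sim N(x1_{\mathcal I},I),\qquad x^2=\frac{\Upsilon\psi^2}{m_1k}=\{2-2\epsilon+o_P(1)\}\log q .$$
The Bayes rule for locating the active coordinate of a block picks the largest $y_j$. Its success probability tends to zero, because the maximum of $q-1$ independent standard normal variables is $\{1+o_P(1)\}\sqrt{2\log q}$.

Let $\tilde u$ be a draw from the posterior law of $u$. In each block it succeeds no more often than the Bayes rule, so $\mathbb Eu'\tilde u\to0$. Since $\|\hat P\|_F\le\sqrt d$ and $0\le u'\tilde u\le1$,
$$\mathbb E\|\hat Pu\|^2=\mathbb E\langle\hat P,\mathbb E(uu'\mid\text{data})\rangle\le\{d\,\mathbb E(u'\tilde u)^2\}^{1/2}\to0 ,$$
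uniformly over estimators. Lemma 1 and (8) now give, under the prior,
$$L(\hat\beta,\beta)\ge\{1-o_P(1)\}(1-\epsilon)^3(m_1/m)^2c_Lr .$$
Choose $\epsilon$ small and $m_1$ close to $m$. The supremum over $\mathcal P_b$ is at least the average over the prior. ∎

### A.3. Proof of Proposition 2

We need two standard lemmas.

**Lemma 2.** *There is a constant $C_1$ such that w.h.p., for $k=1,2$ and all matrices $U,V$ of matching size,*
$$|\langle U,(\hat\Sigma_k-\Sigma)V\rangle|\le C_1\sqrt{\ell/n_k}\,\|U\|_\star\|V\|_\star, \tag{12}$$
$$|\langle U,\hat K_1-\hat\Sigma_1\Theta\rangle|\le C_1\sqrt{\ell/n_1}\,\|U\|_\star,\qquad \max_{i,j}|(\hat\Sigma_1-\Sigma)_{ij}|\le C_1\sqrt{\log p/n_1}. \tag{13}$$

*Proof.* We have $\Sigma_h+(\mu_h-\mu)(\mu_h-\mu)'\preceq\Sigma/\pi_0$. Hence all unit linear combinations of $(X-\mu,e_Y)$ have sub-Gaussian norm at most $C$. For $n'$ independent copies of such a vector in dimension $q$, the sample covariance has operator-norm error at most $C\{(q+x)/n'\}^{1/2}$ with probability at least $1-Ce^{-x}$, provided $q+x\le n'$. This is Theorem 6.5 of Wainwright (2019); centering at the sample mean adds a term of order $(q+x)/n'$.

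Apply this with $x=4\ell$ to $e_Y$ together with each set of $2s$ coordinates of $X$. There are at most $e^{3\ell}$ such sets. This bounds $\langle U,(\hat\Sigma_k-\Sigma)V\rangle$ and $\langle U,\hat K_1-\Sigma\Theta\rangle$ for matrices with at most $s$ nonzero rows, with Frobenius norms on the right.

For general $U$, sort the rows by norm and group them into blocks of size $s$. The Frobenius norms of the blocks sum to at most $\|U\|_\star$. This proves (12). It also proves the first part of (13), because $\|\Theta\|_\star\le C$. For the second part, apply the covariance bound to all pairs of coordinates with $x=3\log p=O(\ell)$. ∎

The next lemma is the usual Lasso argument (Bickel, Ritov and Tsybakov (2009)), with the leading constant retained.

**Lemma 3.** *Assume (12), and fix $\chi\in(0,1)$. Let $A^*$ be supported on a set $\mathcal I$ of at most $s$ rows. Let $\hat A$ minimize*
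$$\tfrac12\langle A,\hat\Sigma_kA\rangle-\langle A,\hat\Sigma_kA^*+E\rangle+\rho\|A\|_{2,1}.$$
*Suppose that, for some $x\le\rho\sqrt s$ and all $U$,*
$$\langle E,U\rangle\le x\|U\|_F+(1-\chi)\rho\|U_{\mathcal I^c}\|_{2,1}.$$
*Then $\|\hat A-A^*\|_\Sigma\le\{1+o(1)\}\sqrt m\,(x+\rho\sqrt s)$.*

*Proof.* For $U=\hat A-A^*$, first-order optimality gives
$$\langle U,\hat\Sigma_kU\rangle\le\langle E,U\rangle+\rho(\|A^*\|_{2,1}-\|\hat A\|_{2,1})\le(x+\rho\sqrt s)\|U\|_F-\chi\rho\|U_{\mathcal I^c}\|_{2,1}.$$
The left side is nonnegative, so $\|U\|_\star\le(2+2/\chi)\|U\|_F$. By (12), the left side is then at least $\{1-o(1)\}\|U\|_\Sigma^2$. Finally, $\|U\|_F\le\sqrt m\|U\|_\Sigma$. ∎

*Proof of (a).* Let $\mathcal I=\operatorname{supp}\beta$, and note that
$$\|U\|_\star\le2\|U\|_F+s^{-1/2}\|U_{\mathcal I^c}\|_{2,1}. \tag{14}$$
By (13), Lemma 3 applies to the pilot with $\chi=1/2$ and $x=\rho_1\sqrt s$. It gives $\|\tilde\Theta-\Theta\|_F\le C\rho_1\sqrt s$. Hence at most $C\epsilon^2s$ rows outside $\mathcal I$ survive the thresholding, which bounds $|\mathcal A|$. Since $\log(p/s_0)\le2\log(p/s)$, we also have
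$$\|\hat\Theta-\Theta\|_F\le C\rho_1\sqrt s/\epsilon\le C\epsilon^{-3/2}\sqrt{\ell/n}=o(\sqrt\lambda). \tag{15}$$

Now $\|\Theta\|_F\le C\sqrt\lambda$. So (2), (12) and (15) give
$$\hat\Pi^{-1/2}\hat\Theta'\hat\Sigma_1\hat\Theta\hat\Pi^{-1/2}=F\Lambda F'+o_P(\lambda).$$
The nonzero eigenvalues of $F\Lambda F'/\lambda$ lie in $[1,\kappa]$. It follows that $\hat\lambda_d/\lambda_d\to1$ and $\lambda\{TT'-T^*(T^*)'\}\to0$ in probability.

Two $H\times d$ matrices with the same outer product differ by an orthogonal right factor. By compactness, there is therefore an orthogonal matrix $W$, depending only on $S_1$ and the underlying law, such that
$$\sqrt\lambda\,(T-T^*W)=o_P(1),\qquad B=\beta Q\ \text{ with }\ Q=W+o_P(1). \tag{16}$$
The second statement follows from the first and (2).

In particular $\|T\|_{\rm op}\le C/\sqrt\lambda$ w.h.p., and (15) gives the bound on $\Delta=(\Theta-\hat\Theta)T$. The bounds on $\nu^2$ follow from $\sigma^2(\hat\lambda_d)/\sigma^2(\lambda_d)\to1$ and $c/\lambda\le\sigma^2(\lambda_d)\le\sigma^2(\lambda)$.

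*Proof of (b).* Condition on $S_1$. For $i\in S_2$, write $X_i=\bar X_i+\xi_i$ with $\bar X_i=\mathbb E(X_i\mid Y_i,B_0'X_i)$. Within each slice, $\bar X_i$ is affine in $B_0'X_i$. Given $\mathcal G$, the $\xi_i$ are independent $N(0,\Omega_{Y_i})$, where $\Omega_h=\operatorname{Cov}(X\mid Y=h,B_0'X)$. The $\hat\zeta_i$ are $\mathcal G$-measurable. Define
$$N=\frac1{n_2}\sum_i\xi_i\hat\zeta_i',\qquad R=\frac1{n_2}\sum_i\bar X_i\hat\zeta_i'-\Sigma\Delta .$$

The vector $T'e_Y-B_0'X$ is a function of $(Y,B_0'X)$. Its covariance with $\bar X$ therefore equals its covariance with $X$, namely $\Sigma\Theta T-\Sigma B_0=\Sigma\Delta$. So $R$ is the error of a sample covariance. The vectors $\bar X_i-\mu$ lie in a fixed subspace of dimension at most $H(d+1)$. Their orthonormal coordinates in that subspace have bounded fourth moments, by Jensen's inequality. The centered vector $T'e_Y-B_0'X$ has $L^4$ norm $O_P(\lambda^{-1/2})$. Chebyshev's inequality gives $\|R\|_F=O_P\{(n\lambda)^{-1/2}\}=O_P(\nu)$.

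Given $\mathcal G$, the matrix $N$ is centered Gaussian, and
$$\operatorname{Var}(\langle N,U\rangle\mid\mathcal G)=\frac1{n_2}\sum_h\operatorname{Tr}(U'\Omega_hU\hat V_h). \tag{17}$$
By (a) and (16), $B_0W'=\beta+o_P(1)$. Conditional expectation minimizes the residual covariance, so
$$\Omega_h\preceq\operatorname{Cov}(X-\Sigma\beta WB_0'X\mid Y=h)=\Psi_h+o_P(1).$$
Next, $T'e_Y-B_0'(X-\mu)-W'\zeta$ has $L^2$ norm $o_P(\lambda^{-1/2})$. The vector $\sqrt\lambda\,\zeta$ has mean zero and bounded fourth moments. Hence $\hat V_h=\pi_hW'V_hW+o_P(1/\lambda)$.

Apply Proposition 1 to $UW'$. It shows that (17) is at most $\{1+o_P(1)\}\sigma^2(\lambda_d)\|U\|_\Sigma^2/n_2$, uniformly in $U$. This is at most $\nu^2\|U\|_\Sigma^2$ w.h.p.

*Proof of (c).* By (16), $\|\beta-\hat BQ^{-1}\|_\Sigma^2\le\{x+o_P(1)\}r$. Let $\varphi_1,\dots,\varphi_d$ be the principal angles between the spans of $\Sigma^{1/2}\hat B$ and $\Sigma^{1/2}\beta$. Then
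$$dL_\rho=\sum_j\sin^2\varphi_j=\min_A\|\beta-\hat BA\|_\Sigma^2\le\{x+o_P(1)\}r .$$
Since $\beta'\beta\succeq I_d/m$,
$$L_P=2\|(I-P_{\hat B})\beta(\beta'\beta)^{-1/2}\|_F^2\le2m\|\beta-\hat BQ^{-1}\|_F^2\le2m^2\{x+o_P(1)\}r .$$
For $\bar\beta=\hat B(\hat B'\Sigma\hat B)^{-1/2}$ we have
$$L_X(\bar\beta,\beta)=2\sum_j(1-\cos\varphi_j)=\{1+o_P(1)\}\sum_j\sin^2\varphi_j,\qquad L_G(\bar\beta,\beta)\le2m^2\sum_j\sin^2\varphi_j .$$

Finally, $S_3$ is independent of $\hat B$, so $\hat B'(\hat\Sigma_3-\Sigma)\hat B=O_P(n^{-1/2})$. Also $\hat B'\Sigma\hat B=I_d+o_P(1)$. Hence $\|\hat\beta-\bar\beta\|_F=O_P(n^{-1/2})=o_P(\sqrt r)$. The square roots of $L_X$ and $L_G$ are Lipschitz on bounded sets, so the bounds pass from $\bar\beta$ to $\hat\beta$. ∎

### A.4. Proof of Theorem 2

Condition on $\mathcal G$. We work on the event where the construction is defined, the bounds of Proposition 2(a),(b) hold, (12) holds for $k=1$, and $\|R\|_F\le\sqrt r/\omega$. This event belongs to $\mathcal G$. Its probability tends to one, because $\omega^2=o(\ell)$. Put $\Delta^*=\Delta+\Sigma^{-1}R$.

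*The copies are independent.* Let $\Xi_h$ have as rows the $\xi_i'$ of slice $h$. Within that slice, $\bar X_i$ and $\hat\zeta_i$ are affine in $B_0'X_i$. Hence $\mathbf X_h'O_{hk}=\Xi_h'O_{hk}$, and the columns of $O_{hk}$ are orthogonal to those of the matrix with rows $\hat\zeta_i'$.

The rows of $\Xi_h$ are independent and identically normal. So $N,N^{(1)},\dots,N^{(J)}$ are independent, and each has the covariance (17). Denote this covariance by $\mathcal K$. The jointly Gaussian matrices $E_k=G^{(k)}-\Sigma\Delta^*$ are centered, and
$$\operatorname{Cov}(E_k,E_l)=\mathcal K+J(1\{k=l\}-1/J)\mathcal K=J\,1\{k=l\}\,\mathcal K .$$
They are therefore independent. By the choice of $\eta$,
$$\mathbb E\exp(\eta\langle E_k,U\rangle)\le\exp(\eta\|U\|_\Sigma^2/2)\quad\text{for all }U. \tag{18}$$

*The candidates.* A volume bound gives
$$\log|\mathcal D|\le s\log(ep/s)+sd\log(1+2\omega^2)=\{1+o(1)\}\ell .$$
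The matrix $B$ has at most $s$ nonzero rows, and $\omega\to\infty$. Hence some $\theta^*\in\mathcal D$ satisfies $\|\theta^*-\Delta^*\|_\Sigma^2=o(r)$.

Each candidate has at most $3s$ nonzero rows, so $\|\theta\|_\star=O(\omega\sqrt r)$ on the convex hull of $\mathcal D$. On that hull, (12) gives $|\langle\theta,(\hat\Sigma_1-\Sigma)\theta\rangle|=O(\omega^2r\sqrt{\ell/n})=o(r)$. Thus, uniformly in $\theta\in\mathcal D$ and $k$,
$$\phi_k(\theta)-\phi_k(\hat\theta_k)=\langle E_k,\theta-\hat\theta_k\rangle+\tfrac12\|\hat\theta_k-\Delta^*\|_\Sigma^2-\tfrac12\|\theta-\Delta^*\|_\Sigma^2+o(r). \tag{19}$$

*The mixture.* Put
$$\mathcal Z_k=\sum_\theta w_k(\theta)\exp[\eta\{\phi_k(\theta)-\phi_k(\hat\theta_k)\}].$$
The two squared-norm terms in (19) sum to
$$\langle\Sigma(\Delta^*-\hat\theta_k),\theta-\hat\theta_k\rangle-\tfrac12\|\theta-\hat\theta_k\|_\Sigma^2.$$
When we take the expectation over $E_k$, the last term cancels the right side of (18). Hence
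$$\mathbb E(\mathcal Z_k\mid E_1,\dots,E_{k-1})\le e^{o(\eta r)}\sum_\theta w_k(\theta)\exp\{\eta\langle\Sigma(\Delta^*-\hat\theta_k),\theta-\hat\theta_k\rangle\}.$$
The exponent in the sum has mean zero under $w_k$, and its modulus is $O(\eta\omega^2r)$. By Hoeffding's lemma, the sum is at most $\exp\{O(\eta^2\omega^4r^2)\}$.

Now $J\eta r=r/\nu^2=O(\ell)$ and $J\eta^2\omega^4r^2=O(\omega^4\ell^2/n)=o(\ell)$. Therefore $\mathbb E\prod_k\mathcal Z_k\le e^{o(\ell)}$, and Markov's inequality gives $\log\prod_k\mathcal Z_k\le o_P(\ell)$.

On the other hand, the normalizing constants of the weights telescope, so
$$\prod_k\mathcal Z_k=\frac1{|\mathcal D|}\sum_{\theta\in\mathcal D}\exp\Big[\eta\sum_k\{\phi_k(\theta)-\phi_k(\hat\theta_k)\}\Big].$$
Keep only the term $\theta=\theta^*$ and use (19). This gives
$$\frac\eta2\sum_k\|\hat\theta_k-\Delta^*\|_\Sigma^2\le\{1+o_P(1)\}\ell-\eta\sum_k\langle E_k,\theta^*-\hat\theta_k\rangle .$$
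The last term is a sum of martingale differences. Its variance is $O(\omega^2r/\nu^2)=O(\omega^2\ell)=o(\ell^2)$. By convexity,
$$\|\hat\Delta-\Delta^*\|_\Sigma^2\le\frac1J\sum_k\|\hat\theta_k-\Delta^*\|_\Sigma^2\le\{2+o_P(1)\}\nu^2\ell .$$
Since $\|\Delta^*-\Delta\|_\Sigma=o(\sqrt r)$, we conclude that $\|\hat\Delta-\Delta\|_\Sigma^2\le(1+C\epsilon)r$ w.h.p. Proposition 2(c) completes the proof. ∎

### A.5. Proof of Theorem 3

Since $\log p\le\log(p/s)/(1-\alpha)$, Proposition 2(a) gives $cr\le st^2\le(1+C\epsilon)r$ w.h.p.

We first bound the noise. Fix a set $\mathcal I$ of $k$ rows, and consider the supremum of $\langle N,U\rangle/\|U\|_\Sigma$ over $U$ supported on $\mathcal I$. Given $\mathcal G$, it is the norm of a Gaussian vector in dimension $kd$ with covariance at most $\nu^2I$. It therefore exceeds $\nu(\sqrt{kd}+x)$ with probability at most $e^{-x^2/2}$. Take $x=(1+\epsilon/2)\sqrt{2k\log p}$, and sum over the at most $p^k$ sets of each size $k\ge1$. This shows that w.h.p.
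$$\langle N,U\rangle\le(1+\epsilon)\,t\,|\operatorname{supp}U|^{1/2}\|U\|_\Sigma\quad\text{for all }U. \tag{20}$$
The same tail bound with $k=1$ gives, for any nonempty $\mathcal G$-measurable set $\mathcal V$,
$$\max_{j\in\mathcal V}\|N_j\|\le\nu\sqrt{2m\log|\mathcal V|}+O_P(\nu). \tag{21}$$

*Proof of (a).* Program (5) has the form of Lemma 3, with $A^*=B$, $\mathcal I=\operatorname{supp}\beta$ and
$$E=G-\hat\Sigma_2\Delta=N+R+(\Sigma-\hat\Sigma_2)\Delta .$$
We have $\|N_{\mathcal I}\|_F+\|R\|_F=O_P(\nu\sqrt s)=o_P(t\sqrt s)$. By (20), all rows of $N$ have norm at most $(1+\epsilon)\sqrt m\,t$. By (12), $|\langle(\Sigma-\hat\Sigma_2)\Delta,U\rangle|\le o_P(t\sqrt s)\|U\|_\star$. Together with (14), these bounds give, w.h.p. and for all $U$,
$$\langle E,U\rangle\le o_P(t\sqrt s)\|U\|_F+(1+2\epsilon)\sqrt m\,t\,\|U_{\mathcal I^c}\|_{2,1}.$$
Lemma 3 yields $\|\hat B-B\|_\Sigma\le\{1+3\epsilon+o_P(1)\}\,mt\sqrt s$. Now apply Proposition 2(c).

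*Proof of (b).* All statements below hold w.h.p., for $\epsilon$ sufficiently small. The assumptions give $s\rho_3\to0$.

*Step 1: the noise is small near the signal.* By (13), the entries of $\tilde\Sigma-\Sigma$ have modulus at most $2\rho_3$. Hence
$$\|U\|_{2,1}=O(st)\quad\Longrightarrow\quad\max_j\|\{(\Sigma-\tilde\Sigma)U\}_j\|=o(t). \tag{22}$$
If $j$ is at graph distance at least two from $\mathcal A$, then $(\tilde\Sigma\Delta)_j=0$. So, uniformly over such $j$,
$$\|(\Sigma\Delta+R)_j\|=o_P(t). \tag{23}$$

Adjacent vertices satisfy $|\Sigma_{ij}|\ge\rho_3/2$, and each row of $\Sigma$ has norm at most $m$. Every degree is therefore at most $4m^2p^{4\alpha}$. Let $\mathcal V$ be the set of vertices within distance $2k_*$ of $\mathcal A$. It is $\mathcal G$-measurable, and
$$\log|\mathcal V|\le\alpha(1+8k_*)\log p+O(1)\le C\epsilon^5\log p .$$
By (21), $\max_{j\in\mathcal V}\|N_j\|\le\epsilon^2t/4$.

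*Step 2: an auxiliary iteration.* Let $\bar\theta^k$ be the iterates (6) with $G$ replaced by $\bar G=\Sigma\Delta+R+N_{\mathcal V}$. We claim that, for $k\le k_*$, the support of $\bar\theta^k$ has size $O(s)$ and lies within distance $k$ of $\mathcal A$, and that
$$\|\bar\theta^k-\Delta\|_F\le(1-m^{-2})^k\|\Delta\|_F+2m^2\epsilon^2t|\mathcal A|^{1/2}. \tag{24}$$

The claim is clear for $k=0$. Suppose it holds for $k$. Then $\|\bar\theta^k\|_{2,1}=O(st)$. We can write $\bar\theta^{k+1}=\operatorname{soft}(\Delta+D+E)$, where
$$D=(I-\Sigma/m)(\bar\theta^k-\Delta),\qquad E=m^{-1}\{R+N_{\mathcal V}+(\Sigma-\tilde\Sigma)\bar\theta^k\}.$$
By Step 1 and (22), the rows of $E$ have norm at most $\epsilon^2t/2$. Hence $\operatorname{soft}(\Delta+E)$ is supported on $\mathcal A$ and lies within Frobenius distance $2\epsilon^2t|\mathcal A|^{1/2}$ of $\Delta$. The map $\operatorname{soft}$ is 1-Lipschitz, and $\|D\|_F\le(1-m^{-2})\|\bar\theta^k-\Delta\|_F$. This proves (24) for $k+1$.

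A row $j\notin\mathcal A$ of $\bar\theta^{k+1}$ can be nonzero only if $\|D_j\|>\epsilon^2t/2$, and there are $O(s)$ such rows. If $j$ is at distance greater than $k+1$ from $\mathcal A$, then $\bar\theta^k_j=(\tilde\Sigma\bar\theta^k)_j=0$, and $\|\bar G_j\|<\epsilon^2t$ by (23) and Step 1. So $\bar\theta^{k+1}_j=0$, and the claim is proved.

Write $\bar\theta=\bar\theta^{k_*}$. For small $\epsilon$ we have $(1-m^{-2})^{1/\epsilon}\epsilon^{-3/2}\le\epsilon^2$. Proposition 2(a) and (24) then give $\|\bar\theta-\Delta\|_F\le C\epsilon^2t\sqrt s$.

Let $\mathcal B=\{j:\|\bar\theta_j\|>\epsilon t\}$. At most $C\epsilon^2s$ of its elements lie outside $\mathcal A$. Deleting the rows outside $\mathcal B$ adds at most $\epsilon t|\mathcal A|^{1/2}$ to the error. Hence
$$|\mathcal B|\le(1+C\epsilon)s,\qquad \|\bar\theta_{\mathcal B}-\Delta\|_F\le C\epsilon t\sqrt s. \tag{25}$$

*Step 3: the components separate.* Row $j$ of the $k$th iterate depends on $G$ only through the rows within distance $k-1$ of $j$. Since $G$ and $\bar G$ agree on $\mathcal V$, we have $\theta_j=\bar\theta_j$ for all $j$ within distance $k_*+1$ of $\mathcal A$. In particular, $\theta_j=0$ at distance exactly $k_*+1$.

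Each component in Step (A3) is therefore of one of two kinds. A *near* component lies within distance $k_*$ of $\mathcal A$. A *far* component lies at distance at least $k_*+2$. The near components partition $\mathcal B$, and $\theta_{\mathcal B}=\bar\theta_{\mathcal B}$.

If $|\mathcal C|\le\epsilon/(m\rho_3)$, then (13) gives
$$|\langle\theta_{\mathcal C},(\hat\Sigma_1-\Sigma)\theta_{\mathcal C}\rangle|\le\tfrac12\rho_3|\mathcal C|\,\|\theta_{\mathcal C}\|_F^2\le\tfrac\epsilon2\|\theta_{\mathcal C}\|_\Sigma^2. \tag{26}$$
For far components, (20) and (23) give
$$\langle G,\theta_{\mathcal C}\rangle\le\{1+\epsilon+o_P(1)\}\,t\,|\mathcal C|^{1/2}\|\theta_{\mathcal C}\|_\Sigma .$$
So every far component fails either the size condition or, by (26), the test (7). All far components are discarded.

*Step 4: little signal is discarded.* Every near component meets the size condition, because $s\rho_3\to0$. Let $U$ be the sum of $\theta_{\mathcal C}$ over the discarded near components. Then $\hat\Delta=\theta_{\mathcal B}-U$.

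Between different components we have $|\Sigma_{ij}|\le2\rho_3$, and $\rho_3\|\theta_{\mathcal B}\|_{2,1}^2=o(st^2)$. Consequently,
$$\sum_{\mathcal C}\|\theta_{\mathcal C}\|_\Sigma^2=\|U\|_\Sigma^2+o(st^2),\qquad \langle\Sigma\theta_{\mathcal B},U\rangle=\|U\|_\Sigma^2+o(st^2),$$
where the sum is over the discarded near components.

These components violate (7). Sum the reversed inequalities, and use (25), (26) and the Cauchy–Schwarz inequality. This gives
$$\langle G,U\rangle\le(1+C\epsilon)t\sqrt s\,\{\|U\|_\Sigma^2+o(st^2)\}^{1/2}.$$
On the other hand, $\mathcal B\subseteq\mathcal V$, so Step 1 and (25) give
$$\langle G,U\rangle=\langle\Sigma\theta_{\mathcal B},U\rangle+\langle\Sigma(\Delta-\theta_{\mathcal B})+R+N_{\mathcal B},U\rangle\ge\|U\|_\Sigma^2-C\epsilon t\sqrt s\,\|U\|_\Sigma-o(st^2).$$
The two bounds together yield $\|U\|_\Sigma\le(1+C\epsilon)t\sqrt s$. With (25), we obtain $\|\hat\Delta-\Delta\|_\Sigma^2\le(1+C\epsilon)r$. Proposition 2(c) completes the proof. ∎

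### A.6. Proof of Theorem 4

Fix $\epsilon$ and $m_1$ as in Section A.2, and let $\alpha=\epsilon^2/100$. We use the laws (9) with $\mathcal I$ uniform among the sets of size $k=s-d$, and
$$\vartheta=1-m_1^{-2},\qquad \Gamma=m_1(I-\vartheta uu'),\qquad \psi^2=2(1-\epsilon)m_1^3\varsigma^2k\log p/n .$$
Then $\Gamma u=u/m_1$ and $\psi\to0$, as Lemma 1 requires.

It suffices to prove that $\|\hat Pu\|=o_P(1)$ for every polynomial-time estimator. Indeed, Lemma 1 and (8) then give
$$L(\hat\beta,\beta)\ge\{1-o_P(1)\}(1-\epsilon)^3(m_1/m)^2m_1^2\,c_Lr,$$
and we may take $\epsilon$ small and $m_1$ close to $m$.

*The reduction.* Take $n'=2n$ vectors from the testing problem of Hypothesis 1. Note that $2n\le k^{2-\alpha'/2}$ eventually. Pad the vectors to dimension $p-d$ with independent standard normal coordinates. Apply one uniformly random permutation to the coordinates of all of them. Call the results $\xi_1,\dots,\xi_{2n}$, and let $\mathcal T$ be the set of positions of the $k^3$ original coordinates.

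Under the alternative, let $\mathcal I\subset\mathcal T$ be the permuted support of the spike. It is uniformly distributed. Given $\mathcal I$, the $\xi_i$ are independent $N(0,I-\vartheta uu')$, and $\mathcal T\setminus\mathcal I$ is a uniform subset of $\mathcal I^c$ independent of them.

Draw $(Y_i,Z_i)_{i\le n}$ as in Section A.2. We cannot add the mean shift of (9) on the unknown set $\mathcal I$, so we add it on all of $\mathcal T$:
$$X_{(2),i}=\frac{g_i\psi}{m_1\sqrt k}\,1_{\mathcal T}+\sqrt{m_1a_{Y_i}}\;\xi_i,\qquad i\le n. \tag{27}$$
Run the estimator on the resulting sample and compute $\hat P$. Since $p\le s^{1/\alpha'}$, this takes time polynomial in $k$.

*The extra shift is undetectable.* Work under the alternative, and condition on $\mathcal I$ and $(Y_i,Z_i)_{i\le n}$. The coordinates in $\mathcal I$ have the same law under (27) as under (9). In both cases they are independent of the remaining coordinates.

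By sufficiency, the total variation distance between the two laws therefore equals the distance, on $\mathcal I^c$, between $N(0,I)$ and the mixture of $N(x1_{\mathcal T\setminus\mathcal I},I)$ over $\mathcal T$. By (11), w.h.p.
$$x^2=\frac{\Upsilon\psi^2}{m_1^3k}\le(2-\epsilon)\log p .$$
This is a sparse mixture below the detection boundary (Ingster (1997), Donoho and Jin (2004)). We verify the bound we need directly.

Add the shifted coordinates one at a time, conditioning on those already added. Each step places one shift uniformly among $p'\ge p/2$ standard normal coordinates $y_j$. Its likelihood ratio is $\mathcal L=(p')^{-1}\sum_je^{xy_j-x^2/2}$.

For independent centered variables and $1\le q\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jW_j|^q\le2\sum_j\mathbb E|W_j|^q$. With $q=1+\epsilon/4$, it gives
$$\mathbb E|\mathcal L-1|^q\le Cp^{-(q-1)}e^{q(q-1)x^2/2}\le Cp^{-\epsilon^2/16}.$$
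Each step thus changes the law by at most $Cp^{-\epsilon^2/32}$ in total variation. There are at most $k^3\le p^{3\alpha}$ steps, so the total change tends to zero. Hence the joint laws of $\mathcal I$ and the sample under (27) and under (9) are at total variation distance $o(1)$.

*The test.* Fix $\tau>0$, and reject the null when
$$\frac1n\sum_{i=n+1}^{2n}\|\hat P\xi_i\|^2<\operatorname{Tr}\hat P-\vartheta\tau^2/2 .$$
Condition on $\hat P$, and also on $u$ under the alternative. The left side then has variance at most $2d/n$. Its mean is $\operatorname{Tr}\hat P$ under the null and $\operatorname{Tr}\hat P-\vartheta\|\hat Pu\|^2$ under the alternative.

The size of the test therefore tends to zero, and its power is at least $\mathbb P(\|\hat Pu\|>\tau)-o(1)$. By Hypothesis 1, $\mathbb P(\|\hat Pu\|>\tau)\to0$ under (27), and hence under (9). Since $\tau$ was arbitrary, $\|\hat Pu\|=o_P(1)$. ∎
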